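# The Cost of Aliasing: Exact Composition for Multi-argument Differentially Private Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Type systems for differential privacy such as Duet give each argument of a function its own cost $(\epsilon_i,\delta_i)$. Each cost describes a change in that argument alone. When one variable reaches several arguments, Duet adds their costs. This sum is not a valid guarantee in general.

We determine the guarantee that the costs do imply. For all costs, we give the exact trade-off curve of one call, with one linear constraint for each subset of the arguments. Our main theorem is that a single function attains this whole curve whenever the joint $\delta$ is at most $1/2$. This yields an optimal adaptive composition theorem for such calls. If arguments may carry general trade-off curves as costs, a single worst function need not exist, even for three arguments.

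We then turn to type checking. Exact accounting is NP-hard even when every $\delta_i=0$. Duet's five core $(\epsilon,\delta)$ privacy rules nevertheless become valid, under the usual side conditions, if the annotation $\delta$ is read as $\delta(e^\epsilon-1)/\epsilon$. This is the least enlargement by a factor depending on $\epsilon$ that works. In the Rényi and zero-concentrated variants, adding costs assigns arbitrarily small cost to programs that reveal their input to any desired accuracy.

## 1 Introduction

Private programs rarely have just one sensitive input. A training routine takes features and labels, and a query may take several tables. A modular analysis should say what the routine costs for each input, so that it can be checked once and called in many settings.

The Duet language of Near et al. [18] provides this for approximate differential privacy. Its privacy functions have types

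$$(\tau_1@\langle\epsilon_1,\delta_1\rangle,\ \dots,\ \tau_n@\langle\epsilon_n,\delta_n\rangle)\multimap^*\tau .$$

The type promises $(\epsilon_i,\delta_i)$-privacy when argument $i$ changes and the others stay fixed. A caller may, however, write $f(a,a)$, or pass two views of one table. A single person then changes several arguments at once. We call this *aliasing*. Duet's application rule charges the sum of the costs involved, as it would for separate calls.

We ask what an aliased call really costs. The sum cannot be the answer. Duet forbids scaling privacy costs, but aliasing brings scaling back: a function that adds noise to $x+y$, called on $(a,a)$, adds the same noise to $2a$.

A valid bound comes from changing the arguments one at a time. With unequal costs, that bound depends on the order of the changes, and different attacks are best bounded by different orders. It is therefore unclear whether any one function is as bad as the combined bound. If none is, then composing the bounds of successive calls may overcharge.

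Our main result is that such a function exists, provided the joint $\delta$ is at most $1/2$. We build it one argument at a time. Each step takes two post-processings of the previous function and couples them so that they are close on every input.

**Contributions.**

- We give the exact privacy curve of one aliased call, for all costs (Theorem 3.1).
- When the joint $\delta$ is at most $1/2$, we construct one function that attains the whole curve (Theorem 3.2). We deduce an optimal composition theorem for such calls (Theorem 3.3).
- We find the least enlargement of $\delta$, by a factor depending on $\epsilon$, that makes Duet's application rule valid. Its other core privacy rules remain valid under the usual side conditions (Theorem 4.1). We also show that exact accounting is NP-hard (Theorem 4.2).
- We give well-typed Duet programs whose types are false (Sections 5.1 and 5.2), and show that Theorem 3.2 fails for general trade-off curves (Theorem 5.1).

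## 2 Preliminaries

### 2.1 Background: Privacy Functions and Trade-off Curves

**Costs.** Distributions $P,Q$ are *$(\epsilon,\delta)$-close* if $P(S)\le e^\epsilon Q(S)+\delta$ and $Q(S)\le e^\epsilon P(S)+\delta$ for all events $S$. Here $\epsilon\ge0$, and we take $\delta\in[0,1]$ since larger values promise nothing. This is the standard definition, recalled in [18, §2.1]. The formal model of [18] writes the inequality for single outputs, which is too weak for continuous noise, so we use events throughout.

Let $M$ be a randomized function of $n$ arguments, each from a metric space, and let $N=\{1,\dots,n\}$. We say that $M$ has *costs* $p=((\epsilon_i,\delta_i))_{i\in N}$ if moving argument $i$ by at most 1, with the others fixed, gives $(\epsilon_i,\delta_i)$-close outputs. Inputs $z,z'$ are *jointly adjacent* if every argument moves by at most 1. If only some arguments move, we fix the rest and drop them from $N$.

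**Cubes.** For $A\subseteq N$, let $M_A$ be the output distribution when the arguments in $A$ come from $z'$ and the others from $z$. Write $\bar A=N\setminus A$, and $A+i=A\cup\{i\}$ for $i\notin A$. Then $M_A$ and $M_{A+i}$ are $(\epsilon_i,\delta_i)$-close. We call any family with this property a *cube* with costs $p$, and call $(M_\emptyset,M_N)$ its *diagonal*.

Conversely, if $z_i\ne z_i'$ for all $i$, every cube arises from a function with costs $p$: on input $y$, sample from $M_{\{i:\,y_i\ne z_i\}}$. So it suffices to study diagonals of cubes.

**Trade-off curves.** A *test* is a measurable function $\tau$ from outputs to $[0,1]$, and $P(\tau)$ is its expectation under $P$. The closeness inequalities extend to tests by integrating over level sets. The errors of a test are $\alpha=P(\tau)$ and $\beta=1-Q(\tau)$. Following [8], define

$$T(P,Q)(\alpha)=\inf\{1-Q(\tau):P(\tau)\le\alpha\}.$$

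A higher curve means more privacy. Curves are multiplied by the rule $T(P,Q)\otimes T(P',Q')=T(P\times P',Q\times Q')$.

### 2.2 Related Work

**Linear type systems.** Fuzz [19] tracks pure privacy for each variable. Adding costs under aliasing is valid there, by the triangle inequality. The path construction [3] handles $(\epsilon,\delta)$-privacy with a graded monad. Duet [18] introduced the types studied here. Its proof for the application rule treats one argument position at a time, and we have not seen the failure under aliasing reported. Its successor Jazz [23] uses different rules with explicit distance bounds, about which we make no claim.

**Optimal composition.** Kairouz, Oh and Viswanath [14] found a worst pair of $(\epsilon,\delta)$-close distributions and derived optimal composition from it. Murtagh and Vadhan [17] treated calls with different costs and proved that exact accounting is #P-complete. In our terms, these results concern $n=1$. Modern accountants use *dominating pairs* [24]. For us the difficulty is to show that the dominating pair is the diagonal of an actual function of the given type.

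**Group privacy.** Dong, Roth and Su [8, Theorem 2.14] gave the tight curve for a group whose members all have the same guarantee. Awan and Dong [2] studied the noise distributions associated with such curves. This covers the case of equal costs, where the order of the changes does not matter.

**Unequal budgets.** Separate budgets for people or attributes appear in [1, 11, 13], and our results apply to groups in those models too. The closest work is that of Torkamani et al. [22], which extends [7]. For pure privacy with edge-dependent budgets on a graph, they find optimal two-output mechanisms by minimizing over paths. Lemma A.3 is their construction, and Theorem 3.1 evaluates it on the cube with arbitrary $\delta_i$. That construction gives a different function for each error level, so it does not give an optimal composition theorem.

**Borrowed tools.** Lemma A.2 is the ratio rule of scheduling [21], in its form for affine maps [16]. Lemma A.6 is a finite version of the filling scheme [20], proved with potentials as in [6]. The order in which we apply it follows the curtain couplings of [4]. For pure costs, our worst function is of the geometric or "tight-constraints" kind [10, 12].

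### 2.3 Our Approach

| | Several arguments change | Unequal argument costs | $\delta_i>0$ | Exact for one call | Exact under composition |
|---|---|---|---|---|---|
| Duet's sum [18] | ✓ | ✓ | invalid | ✗ | ✗ |
| Optimal composition [14, 17] | ✗ | n/a | ✓ | ✓ | ✓ |
| Tight group privacy [8] | ✓ | ✗ | ✓ | ✓ | ✓ |
| Two-output mechanisms [22] | ✓ | ✓ | ✗ | ✓ | ✗ |
| This paper | ✓ | ✓ | ✓ | ✓ | ✓, if joint $\delta\le1/2$ |

We treat a privacy function as a black box about which only the type is known. "Exact" and "optimal" refer to this setting, and a particular implementation may be more private than its type. Costs are fixed in advance, as in a static analysis. Our repair of Duet concerns its core privacy rules. We do not examine its sensitivity language or its subsampling rule.

## 3 The Cost of an Aliased Call

This section states the main results. Proofs are in the appendices.

### 3.1 Joint Costs by Example

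Suppose a training function costs $(1,\delta)$ in the labels and $(3,\delta)$ in the features, with $\delta=10^{-6}$. One person contributes to both. Adding costs gives $(4,2\delta)$.

Changing the arguments one at a time gives $(4,(1+e^3)\delta)$ in one order and $(4,(1+e)\delta)$ in the other. More information comes from meeting in the middle, where we follow a test forward from one input and its complement backward from the other. Altogether, the errors of every test satisfy

$$\begin{aligned}
e^4\alpha+\beta&\ge1-(1+e)\delta, &\qquad e^3\alpha+e\beta&\ge1-2\delta,\\
\alpha+e^4\beta&\ge1-(1+e)\delta, & e\alpha+e^3\beta&\ge1-2\delta .
\end{aligned}$$

The two constraints on the right come from different orders. Together they give $\alpha+\beta\ge0.087$, while the two on the left give only about $0.036$. Our theorems show that these four constraints are all that the type implies, and that one function realizes their entire boundary.

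### 3.2 The Cost Formula

Put $c_i=\delta_i/(e^{\epsilon_i}-1)$, with $c_i=\infty$ if $\epsilon_i=0$. Number the arguments so that

$$c_1\ge c_2\ge\dots\ge c_n .$$

For $A\subseteq N$, define

$$\epsilon(A)=\sum_{i\in A}\epsilon_i,\qquad
\Delta(A)=\sum_{i\in A}\delta_i\,e^{\epsilon(\{j\in A:\ j<i\})},\qquad
\mu(A)=1-\Delta(A)-\Delta(\bar A).$$

Write $E=\epsilon(N)$. We call $\Delta(N)$ the *joint $\delta$*. The cost of the call is the curve

$$F_p(\alpha)=\max\Big\{0,\ \max_{A\subseteq N}\ e^{-\epsilon(\bar A)}\big(\mu(A)-e^{\epsilon(A)}\alpha\big)\Big\}.$$

It is the lower boundary of the region given by $\beta\ge0$ and

$$e^{\epsilon(A)}\alpha+e^{\epsilon(\bar A)}\beta\ \ge\ \mu(A)\qquad\text{for all }A\subseteq N. \tag{1}$$

### 3.3 Metatheory

**Theorem 3.1 (One call).** *Let $p$ be any list of costs. Every cube with costs $p$ satisfies $T(M_\emptyset,M_N)\ge F_p$. In particular, its diagonal is $(E,\Delta(N))$-close. For each $\alpha\in[0,1]$, some cube with costs $p$ and two outputs has $T(M_\emptyset,M_N)(\alpha)=F_p(\alpha)$.*

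An optimal attack on a sequence of calls uses different thresholds on one call, depending on the outputs of the others. To prove that composing the curves is exact, we need one cube that works for every $\alpha$.

**Theorem 3.2 (A worst function).** *If $\Delta(N)\le1/2$, there is a cube with costs $p$ and finitely many outputs such that $T(M_\emptyset,M_N)=F_p$ on all of $[0,1]$. One of its outputs has probability $0$ under $M_\emptyset$ and probability $\Delta(N)$ under $M_N$. Moreover, under the same hypothesis, a pair $(P,Q)$ is the diagonal of a cube with costs $p$ if and only if $T(P,Q)\ge F_p$.*

In this range, therefore, no $\delta<\Delta(N)$ is valid for the call, however large an $\epsilon$ we allow. The definition shows that $\Delta(N)>\sum_i\delta_i$ as soon as two arguments have both parameters positive. Adding costs then fails.

For pure costs, the worst function is simple. It outputs a subset sum $t$ with probability $w(t)e^{-|t-\epsilon(A)|}$, for suitable weights $w$. For general costs we reserve two further outputs, with probabilities $\Delta(A)$ and $\Delta(\bar A)$. The remaining mass $\mu(A)$ need not be a function of $\epsilon(A)$, so the simple formula no longer works. Most of the proof goes into distributing this mass.

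**Theorem 3.3 (Optimal composition).** *Fix lists of costs $p_1,\dots,p_k$, and consider two runs of a program that makes $k$ calls. Suppose that, for each fixed sequence of earlier outputs, both runs make their $j$th call to the same function with costs $p_j$, on jointly adjacent inputs. Then the trade-off curve between the two transcripts is at least*

$$F_{p_1}\otimes\dots\otimes F_{p_k}.$$

*If each $p_j$ has joint $\delta$ at most $1/2$, one nonadaptive program attains this entire curve. In that case, let $(P,Q)$ be the product of the diagonals from Theorem 3.2. The least $\delta$ for which all such pairs of transcripts are $(\epsilon,\delta)$-close is*

$$\sum_y\max\{0,\ Q(y)-e^\epsilon P(y)\}.$$

The hypothesis applies to each call separately. It places no bound on $k$, on the $\epsilon_i$, or on the total $\delta$ of the program.

## 4 Tools for Type Checking

### 4.1 Repairing the Additive Rule

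A type checker may prefer to keep two numbers for each variable and add them. This remains possible if the numbers are read differently. Let

$$\kappa(\epsilon)=\frac{e^\epsilon-1}{\epsilon},\qquad\kappa(0)=1 .$$

This function is increasing, and $\kappa(\epsilon)<1.72$ for $\epsilon\le1$.

**Theorem 4.1 (Least repair).** *Read the annotation $\langle\epsilon,\delta\rangle$ as $(\epsilon,\kappa(\epsilon)\delta)$-closeness.*

1. *If a function has annotations $\langle\epsilon_i,d_i\rangle$, its outputs on jointly adjacent inputs satisfy $\langle\sum_i\epsilon_i,\sum_id_i\rangle$.*
2. *If part 1 holds with another function $\tilde\kappa\ge1$ in place of $\kappa$, then $\tilde\kappa\ge\kappa$ everywhere.*
3. *Each of Duet's core privacy rules (Return, Bind, application, Gauss and Loop) has a true conclusion whenever its premises are true, with the following side conditions. Gauss requires $\epsilon,\delta\in(0,1)$. A loop of $k\ge1$ iterations requires $0<\delta'\le1/2$ and $2\epsilon\sqrt{2k\ln(1/\delta')}\le1$.*

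This reading also permits scaling by integers. If a real argument moves by at most an integer $s$, we can divide the move into $s$ steps and treat the steps as arguments. The resulting annotation $\langle s\epsilon,s\delta\rangle$ is the classical group privacy bound in new coordinates. Part 1 says that addition remains valid when the costs differ.

### 4.2 Computing the Exact Cost

**Theorem 4.2 (Complexity).**

1. *Suppose every $\delta_i=0$, and put $d=\min_A|\epsilon(A)-E/2|$. The largest total variation distance between $M_\emptyset$ and $M_N$ is $1-e^{-E/2}/\cosh d$.*
2. *Given rational pure costs and a rational $\delta$, it is NP-hard to decide whether every diagonal is $(0,\delta)$-close.*
3. *Suppose every $\epsilon_i$ is an integer multiple of $\xi>0$, with the $\delta_i$ arbitrary. After sorting, a list of at most $1+E/\xi$ constraints equivalent to (1) can be computed with $O(n(1+E/\xi))$ arithmetic operations, comparisons and exponentials.*

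## 5 Case Studies

We give three examples, each showing a limit of one form of accounting.

| Example | § | What it shows |
|---|---|---|
| Aliased Gaussian sum | 5.1 | A core Duet program has a false $(\epsilon,\delta)$ type |
| The same sum in other variants | 5.2 | Additive Rényi and concentrated costs give no protection |
| Several guarantees for an argument | 5.3 | A worst function need not exist |

### 5.1 An Aliased Gaussian Sum

Theorem 3.2 refutes the additive rule for general functions of a given type. The rule also fails for a program built from Duet's own primitives:

$$f=p\lambda(x_1,\dots,x_n)\Rightarrow\mathtt{gauss}[1,\epsilon,\delta]\ \langle x_1,\dots,x_n\rangle\ \{x_1+\dots+x_n\}.$$

Each argument correctly receives cost $(\epsilon,\delta)$. The application rule of [18, §3.3] gives the call $f(a,\dots,a)$ cost $(n\epsilon,n\delta)$ in $a$.

Take $n=200$, $\epsilon=1/2$ and $\delta=10^{-6}$. The noise variance is $8\ln(1.25\cdot10^6)<112.4$. The output exceeds $160$ with probability above $0.999$ when $a=1$. It does so with probability at most $\exp(-160^2/224.8)<e^{-113}$ when $a=0$. The inferred cost $(100,\,2\cdot10^{-4})$ would bound the first probability by $e^{-13}+2\cdot10^{-4}<0.001$.

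### 5.2 Rényi and Concentrated Privacy

The failure above occurs at a large $\epsilon$. In Duet's zero-concentrated variant it occurs at every budget.

Give the Gaussian in $f$ the parameter $\rho/n$, so that its variance is $n/(2\rho)$. The call $f(a,\dots,a)$ is assigned cost $\rho$. Dividing its output by $n$ gives

$$a+\mathcal N\big(0,\ 1/(2n\rho)\big).$$

As $n$ grows, the inferred cost stays fixed and the noise vanishes. Hence no reading of the annotation $\rho$ can bound the total variation distance between the outputs away from 1. Duet's conversion between variants then gives this program an $(\epsilon,\delta)$ type with both parameters as small as we wish. The Rényi variant fails in the same way, with parameters $(\alpha,\epsilon/n)$.

The true zero-concentrated cost here is $n\rho$, in agreement with the quadratic group privacy bound of [5]. These variants need a different application rule.

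### 5.3 Several Guarantees for One Argument

In $f$-differential privacy [8], a cost is a whole trade-off curve. Equivalently, it is a family of $(\epsilon,\delta)$ guarantees that hold together. Theorem 3.2 does not extend to such costs.

**Theorem 5.1.** *Let $\theta=10^{-3}$, and consider cubes whose three arguments satisfy the following guarantees:*

- *argument 1: $(\ln3,4\theta)$;*
- *argument 2: $(\ln3,0)$, $(\ln2,2\theta)$ and $(0,12\theta)$;*
- *argument 3: $(\ln3,4\theta)$ and $(0,24\theta)$.*

*The least possible value of $T(M_\emptyset,M_N)$ is $1-37\theta$ at $\alpha=\theta$, and $1-46\theta$ at $\alpha=2\theta$. No cube attains both values.*

## 6 Conclusion

The per-argument costs of a privacy function determine an explicit polygon as the cost of an aliased call. When the joint $\delta$ is at most $1/2$, one function attains the polygon, so these costs compose without loss. A checker that keeps additive $(\epsilon,\delta)$ annotations can instead enlarge $\delta$ by the factor $(e^\epsilon-1)/\epsilon$. We do not know whether Theorem 3.2 holds in general when the joint $\delta$ exceeds $1/2$.

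## A Theorems & Lemmas

### A.1 Results from the Literature

**Theorem A.1.**

1. *(Blackwell; see [8, §2.3].) $T(P,Q)\le T(P',Q')$ if and only if one randomized map sends $P$ to $P'$ and $Q$ to $Q'$.*
2. *([8, Theorem 3.2].) Suppose that, for every history, step $j$ of an adaptive computation has trade-off curve at least $f_j$ between two runs, in either order. If the $f_j$ are trade-off curves, the transcripts have curve at least $\bigotimes_jf_j$.*
3. *([9, Theorem B.1].) Under adaptive composition, $(\epsilon,\delta)$ guarantees add.*
4. *([9, Theorem 3.20].) For $\delta'\in(0,1)$, an adaptive composition of $k$ steps, each $(\epsilon,\delta)$-private, is $\big(\epsilon\sqrt{2k\ln(1/\delta')}+k\epsilon(e^\epsilon-1),\ k\delta+\delta'\big)$-private.*
5. *([9, Theorem A.1].) For $\epsilon,\delta\in(0,1)$, Gaussian noise of variance $2s^2\ln(1.25/\delta)/\epsilon^2$ makes a query of sensitivity $s$ $(\epsilon,\delta)$-private.*

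### A.2 Changing One Argument at a Time

Define increasing affine maps of $\mathbb R$ by

$$L_i(r)=e^{\epsilon_i}r+\delta_i,\qquad U_i(r)=1-e^{-\epsilon_i}(1-r-\delta_i).$$

They are related by the fact that $q=U_i(r)$ exactly when $1-r=L_i(1-q)$.

**Lemma A.2 (Ordering).** *Applying the maps $L_i$, $i\in A$, in any order gives $r\mapsto e^{\epsilon(A)}r+D$ with $D\ge\Delta(A)$. Equality holds when they are applied in decreasing order of index. The function $\Delta$ is monotone, and for disjoint $A,B$,*

$$\Delta(A\cup B)\le e^{\epsilon(B)}\Delta(A)+\Delta(B). \tag{2}$$

*Proof.* For $i<j$, the inequality $c_i\ge c_j$ gives

$$L_j\circ L_i-L_i\circ L_j=\delta_i(e^{\epsilon_j}-1)-\delta_j(e^{\epsilon_i}-1)\ge0 .$$

Adjacent exchanges therefore lead to the stated order without increasing the result. Expanding that order gives $D=\Delta(A)$. For (2), apply the maps of $A$ in their best order and then those of $B$ in theirs. Monotonicity is immediate from the definition. ∎

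On $[0,1]$, put $g_i=\min\{1,L_i,U_i\}$. If argument $i$ carries several guarantees, let $g_i$ be the minimum of the corresponding functions.

**Lemma A.3 (Two-output cubes).** *In any cube, every test $\tau$ satisfies $M_{A+i}(\tau)\le g_i(M_A(\tau))$. Conversely, fix $\alpha\in[0,1]$, and let $r_A$ be the least value obtained by applying the $g_i$, $i\in A$, to $\alpha$ in some order. Then the distributions $\mathrm{Bernoulli}(r_A)$ form a cube.*

*Proof.* The first claim is closeness applied to $\tau$ and $1-\tau$. For the second, $r_{A+i}\le g_i(r_A)$ by definition. Each $g_j$ is nondecreasing and satisfies $g_j(r)\ge r$, so deleting a map cannot increase a composition. Hence $r_A\le r_{A+i}$. These two inequalities give closeness for both outputs in both directions. ∎

### A.3 Potentials

A *measure* in this appendix is a finitely supported measure on $\mathbb R$, nonnegative unless called signed. Write $[t]$ for the unit mass at $t$. The *potential* of a signed measure $\sigma$ is

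$$m_\sigma(s)=\sum_t\sigma(t)e^{-|s-t|}.$$

**Lemma A.4 (Minimum principle).** *Let $I$ be an open interval, possibly unbounded. If a signed measure $\sigma$ is nonnegative on $I$, and $m_\sigma\ge0$ at the finite endpoints of $I$, then $m_\sigma\ge0$ on $I$.*

*Proof.* The potential is continuous and vanishes at infinity. If the claim failed, it would have a negative minimum at an interior point $s$. If $\sigma(s)=0$, then $m_\sigma''(s)=m_\sigma(s)<0$. If $\sigma(s)>0$, the derivative jumps downward at $s$. Neither is possible at a minimum. ∎

**Lemma A.5 (Envelope).** *For measures $v_0,v_1$, put $h=\max\{m_{v_0},m_{v_1}\}$. There is a measure $u$, supported within the union of their supports, such that $m_u\ge h$ on $\mathbb R$ and $m_u=h$ on the support of $u$.*

*Proof.* Let $X$ be the union of the supports. Over measures $u$ on $X$, minimize

$$\tfrac12\sum_{t,t'\in X}u(t)u(t')e^{-|t-t'|}-\sum_{t\in X}u(t)h(t).$$

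The first term is at least $\frac12\sum_tu(t)^2$, so a minimizer exists. The partial derivative in $u(t)$ is $m_u(t)-h(t)$. It is nonnegative at the minimizer, and zero wherever $u(t)>0$. To extend the inequality from $X$ to $\mathbb R$, apply Lemma A.4 to $u-v_j$ on each component of $\mathbb R\setminus X$. ∎

**Lemma A.6 (Filling).** *Let $u,v$ be measures with $m_v\le m_u$, and fix an order on the support of $u$. There are measures $K_t$, one for each $t$ in that support, such that:*

- *(a) $\sum_tK_t=v$;*
- *(b) $m_{K_t}(s)\le u(t)e^{-|s-t|}$ for all $s$;*
- *(c) if $K_t(y)>0$, and $x\ne y$ lies in the closed interval between $t$ and $y$, then $t$ and its predecessors together place all of the mass $v(x)$ at $x$.*

*Proof.* We process the points $t$ in order, starting from $K_t=0$. We keep remainders $u',v'$, initially $u,v$, that satisfy $m_{v'}\le m_{u'}$. While $u'(t)>0$, we choose a measure $b$ as follows.

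If $v'(t)>0$, take $b=[t]$ and $I=\emptyset$. Otherwise, let $I=(x_-,x_+)$ be the component containing $t$ of the complement of the support of $v'$. If both endpoints are finite, take

$$b=\frac{\sinh(x_+-t)}{\sinh(x_+-x_-)}[x_-]+\frac{\sinh(t-x_-)}{\sinh(x_+-x_-)}[x_+].$$

This measure satisfies $\sum_xb(x)e^{\pm x}=e^{\pm t}$. If only one endpoint $x$ is finite, take $b=e^{-|t-x|}[x]$. If neither is, take $b=0$.

In each case $m_b=m_{[t]}$ outside $I$. Lemma A.4 applied to $[t]-b$ gives $m_b\le m_{[t]}$ inside $I$.

Let $\theta>0$ be the largest number with $\theta\le u'(t)$ and $\theta b\le v'$. Subtract $\theta[t]$ from $u'$, subtract $\theta b$ from $v'$, and add $\theta b$ to $K_t$. The function $m_{u'}-m_{v'}$ is unchanged outside $I$. Since $v'$ has no mass in $I$, Lemma A.4 shows that it remains nonnegative inside $I$.

Each step exhausts a point of $u'$ or of $v'$, so the process ends. At the end $u'=0$, hence $m_{v'}\le0$ and $v'=0$. This proves (a), and summing $\theta m_b\le\theta m_{[t]}$ proves (b). Mass is only ever placed at the nearest points where $v'$ is still positive, which proves (c). ∎

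### A.4 Columns

A *column* is a positive function $\phi$ on the subsets of $N$ such that

$$e^{-\epsilon_i}\le\phi(A+i)/\phi(A)\le e^{\epsilon_i}\qquad\text{whenever }i\notin A .$$

It will describe how the probability of one output varies over a cube. Columns are closed under positive linear combinations, pointwise minima and pointwise maxima.

A column has *position* $t\in[0,E]$ if $\phi(\emptyset)=e^{-t}$ and $\phi(N)=e^{t-E}$. The columns of a given position form a compact convex set. At the two extreme positions every ratio is forced. The only column of position $0$ is $e^{-\epsilon(A)}$, and the only column of position $E$ is $e^{\epsilon(A)-E}$.

**Lemma A.7 (Regularity).** *Let $w$ be a measure on $[0,E]$, and suppose $\mu=\sum_tw(t)\phi_t$, where $\phi_t$ is a column of position $t$. The columns can be chosen, with the same $w$ and the same sum, so that*

$$\phi_t(A)\le e^{|t-t'|}\phi_{t'}(A) \tag{3}$$

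*for all $A$ and all $t,t'$ in the support of $w$.*

*Proof.* By compactness, choose the columns to minimize $\sum_t\sum_Aw(t)\phi_t(A)^2$. Fix $t\ne t'$, and put $\gamma=e^{|t-t'|}$ and $d=\max\{0,\phi_t-\gamma\phi_{t'}\}$. The function $d$ vanishes at $\emptyset$ and $N$. Thus

$$\phi_t-d=\min\{\phi_t,\gamma\phi_{t'}\}\qquad\text{and}\qquad\phi_{t'}+d/\gamma=\max\{\phi_{t'},\phi_t/\gamma\}$$

are columns of positions $t$ and $t'$. By convexity, so are $\phi_t-\theta d/w(t)$ and $\phi_{t'}+\theta d/w(t')$ for small $\theta>0$.

This replacement preserves the sum. The derivative of the objective at $\theta=0$ is

$$2\sum_Ad(A)\big(\phi_{t'}(A)-\phi_t(A)\big),$$

which is negative unless $d=0$. Hence $d=0$. ∎

## B Proofs

### B.1 Proof of Theorem 3.1

Fix a test $\tau$ with errors $\alpha,\beta$, and a set $A$. Move from $\emptyset$ to $A$, and from $N$ to $A$, each time in the best order of Lemma A.2. This gives

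$$M_A(\tau)\le e^{\epsilon(A)}\alpha+\Delta(A),\qquad M_A(1-\tau)\le e^{\epsilon(\bar A)}\beta+\Delta(\bar A).$$

Their sum is (1), so $T(M_\emptyset,M_N)\ge F_p$. The cases $A=N$ and $A=\emptyset$ give $(E,\Delta(N))$-closeness.

For equality at $\alpha$, take the cube of Lemma A.3. It suffices to show that $1-r_N\le F_p(\alpha)$. This is clear if $r_N=1$. Otherwise no intermediate value in the minimizing order equals 1. So $r_N$ is obtained from $\alpha$ by applying either $L_i$ or $U_i$ for each $i$. Let $A$ be the set of indices that use $L_i$. We have

$$L_i\circ U_j-U_j\circ L_i=(e^{\epsilon_i}-1)\big(1-e^{-\epsilon_j}(1-\delta_j)\big)+\delta_i(1-e^{-\epsilon_j})\ge0 .$$

Moving all the $L$ maps before all the $U$ maps therefore gives a final value $q\le r_N$. Let $r$ be the value between the two blocks. Lemma A.2 and the relation between $U_i$ and $L_i$ give

$$r\ge e^{\epsilon(A)}\alpha+\Delta(A),\qquad1-r\ge e^{\epsilon(\bar A)}(1-q)+\Delta(\bar A).$$

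Adding these yields $1-r_N\le1-q\le F_p(\alpha)$. ∎

### B.2 Proof of Theorem 3.2

A *tight decomposition* consists of a measure $w$ on $[0,E]$ and columns $\phi_t$ of position $t$ such that:

- $\mu=\sum_tw(t)\phi_t$;
- for each $t$ in the support of $w$, some set $A$ has $\epsilon(A)=t$ and $\mu(A)=m_w(t)$.

We call such a set $A$ a *witness* for $t$. Evaluating the first condition at the two ends gives $\mu(\emptyset)=m_w(0)$ and $\mu(N)=m_w(E)$. The reflection $A\mapsto\bar A$, $t\mapsto E-t$ preserves $\mu$ and all these definitions.

**Proposition B.1.** *If $\Delta(N)\le1/2$, a tight decomposition exists.*

*Proof.* We use induction on $n$. For $n=0$, take $w=[0]$ and $\phi_0=1$.

For $n\ge1$, put $N'=\{1,\dots,n-1\}$, $E'=\epsilon(N')$, $\epsilon=\epsilon_n$ and $\delta=\delta_n$. Let $\mu'$ be the function $\mu$ for the first $n-1$ arguments. Since $\Delta(N')\le\Delta(N)$, there is a tight decomposition $\mu'=\sum_xw(x)\phi_x$. By Lemma A.7, we may assume that it satisfies (3).

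Argument $n$ has the largest index, so $\Delta(A+n)=\Delta(A)+\delta e^{\epsilon(A)}$ for $A\subseteq N'$. Put

$$\eta=\delta e^{E'}=\Delta(N)-\Delta(N').$$

Then, for $A\subseteq N'$,

$$\mu(A)=\mu'(A)-\eta e^{-\epsilon(A)},\qquad\mu(A+n)=\mu'(A)-\eta e^{\epsilon(A)-E'}. \tag{4}$$

The subtracted functions are multiples of the two extreme columns on $N'$.

**Step 1: the extreme columns have enough weight.** We show that $w(E')\ge\eta$. Reflection then gives $w(0)\ge\eta$.

If $w$ is concentrated at $E'$, then $w(E')=1-\Delta(N')\ge\eta$. Otherwise, let $x$ be the largest support point below $E'$, let $A$ be its witness, and put $d=E'-x=\epsilon(N'\setminus A)$. There is no mass strictly between $x$ and $E'$, so

$$\begin{aligned}
(e^d-e^{-d})\,w(E')&=e^dm_w(E')-m_w(x)\\
&=e^d\big(1-\Delta(N')\big)-1+\Delta(A)+\Delta(N'\setminus A).
\end{aligned}$$

By (2), $\Delta(A)+\Delta(N'\setminus A)\ge e^{-d}\Delta(N')$. Therefore

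$$w(E')\ \ge\ \frac{e^d}{e^d+1}-\Delta(N')\ \ge\ \frac12-\Delta(N')\ \ge\ \eta .$$

**Step 2: the new weights.** Let $v_0=w-\eta[0]$, and let $v_1$ be $w-\eta[E']$ translated to the right by $\epsilon$. By Step 1, both are nonnegative measures on $[0,E]$. Equation (4) becomes

$$\mu(A)=\sum_xv_0(x)\phi_x(A),\qquad\mu(A+n)=\sum_xv_1(x+\epsilon)\phi_x(A). \tag{5}$$

Write $m_0,m_1$ for their potentials, and put $h=\max\{m_0,m_1\}$. Taking $A=\emptyset$ in (5) gives

$$m_0(0)=1-\Delta(N),\qquad m_1(0)=e^{-\epsilon}\big(1-\delta-\Delta(N')\big).$$

By (2), $\Delta(N)\le e^\epsilon\Delta(N')+\delta$. Hence

$$e^\epsilon\big(m_0(0)-m_1(0)\big)\ge(e^\epsilon-1)\big(1-\Delta(N)-\Delta(N')\big)\ge0 .$$

Thus $h(0)=m_0(0)>0$, and by reflection $h(E)=m_1(E)$.

Let $u$ be the measure from Lemma A.5. It is nonzero, and it will supply the weights of the new decomposition. If $t$ is its leftmost support point, then

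$$m_u(0)=e^{-t}m_u(t)=e^{-t}h(t)\le h(0).$$

The inequality holds because every potential of a nonnegative measure satisfies $m(t)\le e^tm(0)$. Since also $m_u\ge h$, this and its reflection give

$$m_u(0)=m_0(0),\qquad m_u(E)=m_1(E). \tag{6}$$

**Step 3: two fillings.** Apply Lemma A.6 to $u,v_0$, taking the points of $u$ in decreasing order, and call the result $K^0$. Apply it to $u,v_1$, taking the points in increasing order, and call the result $K^1$. Property (b) at $s=0$ and $s=E$ gives, for $j=0,1$,

$$\sum_xK^j_t(x)e^{-x}\le u(t)e^{-t},\qquad\sum_xK^j_t(x)e^x\le u(t)e^t. \tag{7}$$

Sum these over $t$ and use (a) and (6). It follows that, for every $t$, *the first inequality in (7) is an equality when $j=0$, and the second is an equality when $j=1$.*

Say that a support point $t$ of $u$ has *type $j$* if $m_u(t)=m_j(t)$. Every support point has at least one type. We claim that

$$t\text{ has type }j\quad\Longrightarrow\quad K^j_t=u(t)[t],\ \text{ and hence }u(t)\le v_j(t). \tag{8}$$

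Indeed, the inequalities (b) at $s=t$ sum to $m_j(t)\le m_u(t)$, so each is an equality. In particular, $\sum_xK^j_t(x)e^{-|x-t|}=u(t)$. On the other hand, (7) gives $\sum_xK^j_t(x)\cosh(x-t)\le u(t)$. These force all the mass to be at $t$, which proves (8).

Next we claim that

$$\begin{aligned}
t\text{ has type }1&\quad\Longrightarrow\quad K^0_t\text{ is supported on }[t-\epsilon,\infty),\\
t\text{ has type }0&\quad\Longrightarrow\quad K^1_t\text{ is supported on }(-\infty,t+\epsilon].
\end{aligned} \tag{9}$$

We prove the first line by induction along the decreasing order. Let $t$ have type 1, and put $x=t-\epsilon$. By (8), $t$ lies in the support of $v_1$, so $x\ge0$. If $x=0$, there is nothing to prove. Otherwise,

$$v_0(x)=w(x)\ge v_1(t)\ge u(t).$$

In $K^0$, no predecessor $t'>t$ places mass at $x$. A predecessor of type 0 stays at $t'$, by (8). A predecessor of type 1 uses only points at least $t'-\epsilon>x$, by induction.

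Suppose $K^0_t$ had mass below $x$. Property (c) would give $K^0_t(x)=v_0(x)\ge u(t)$. With the additional mass below $x$, we would have $m_{K^0_t}(x)>u(t)$, contrary to (b). This proves the first line of (9). The reflected argument proves the second, which is why $K^1$ uses the increasing order.

**Step 4: the new columns.** For $t$ in the support of $u$ and $A\subseteq N'$, define

$$\psi_t(A)=\frac1{u(t)}\sum_xK^0_t(x)\,\phi_x(A),\qquad
\psi_t(A+n)=\frac1{u(t)}\sum_xK^1_t(x+\epsilon)\,\phi_x(A).$$

By (a) and (5), $\mu=\sum_tu(t)\psi_t$. The equality cases of (7) give $\psi_t(\emptyset)=e^{-t}$ and $\psi_t(N)=e^{t-E}$. Each half of $\psi_t$ is thus a nonzero nonnegative combination of columns. So $\psi_t$ is positive and satisfies the column inequalities for all $i<n$.

It remains to check the inequality for $i=n$.

- *Case: $t$ has type 1.* Put $y=t-\epsilon$ and $\pi(x)=K^0_t(x)/u(t)$. By (8), $\psi_t(A+n)=\phi_y(A)$. By (9), $\pi$ is supported on points $x\ge y$. Hence (3) and (7) give

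$$e^{-\epsilon}=\sum_x\pi(x)e^{y-x}\ \le\ \frac{\psi_t(A)}{\psi_t(A+n)}\ \le\ \sum_x\pi(x)e^{x-y}\le e^\epsilon .$$

- *Case: $t$ has type 0.* Put $\pi(x)=K^1_t(x+\epsilon)/u(t)$. By (8), $\psi_t(A)=\phi_t(A)$. By (9), $\pi$ is supported on points $x\le t$. Hence (3) and (7) give

$$e^{-\epsilon}=\sum_x\pi(x)e^{x-t}\ \le\ \frac{\psi_t(A+n)}{\psi_t(A)}\ \le\ \sum_x\pi(x)e^{t-x}\le e^\epsilon .$$

So $\psi_t$ is a column of position $t$.

**Step 5: witnesses.** If $t$ has type 0, it lies in the support of $w$, by (8). Let $A\subseteq N'$ be its old witness. By (4),

$$\mu(A)=m_w(t)-\eta e^{-t}=m_0(t)=m_u(t).$$

If $t$ has type 1, then $t-\epsilon$ lies in the support of $w$. Let $A$ be the old witness for $t-\epsilon$. Then $\epsilon(A+n)=t$, and

$$\mu(A+n)=m_w(t-\epsilon)-\eta e^{t-\epsilon-E'}=m_1(t)=m_u(t).$$

Thus $u$ and the columns $\psi_t$ form a tight decomposition. ∎

*Proof of Theorem 3.2.* Take a tight decomposition $\mu=\sum_tw(t)\phi_t$. The outputs are the support points of $w$ and two symbols $\top,\bot$. Define

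$$M_A(\top)=\Delta(A),\qquad M_A(\bot)=\Delta(\bar A),\qquad M_A(t)=w(t)\phi_t(A).$$

These probabilities sum to 1.

For every output $y\ne\top$, we have $M_{A+i}(y)\le e^{\epsilon_i}M_A(y)$, by the column inequalities and the monotonicity of $\Delta$. By (2), $M_{A+i}(\top)\le e^{\epsilon_i}M_A(\top)+\delta_i$. Summing over an event gives one direction of closeness. The other direction is the same, with $\bot$ in place of $\top$. So this is a cube with costs $p$. The output $\top$ has probability $0$ under $M_\emptyset$ and $\Delta(N)$ under $M_N$.

Fix a support point $t$ with witness $A$, and fix $\theta\in[0,1]$. Consider the test that equals 1 on $\top$ and on all $t'>t$, equals $\theta$ on $t$, and equals 0 elsewhere. Its errors are

$$\alpha=\sum_{t'>t}w(t')e^{-t'}+\theta w(t)e^{-t},\qquad
\beta=\sum_{t'<t}w(t')e^{t'-E}+(1-\theta)w(t)e^{t-E}.$$

They satisfy $e^t\alpha+e^{E-t}\beta=m_w(t)=\mu(A)$. This is equality in (1), so $\beta\le F_p(\alpha)$.

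As $t$ and $\theta$ vary, $\alpha$ covers $[0,1-\Delta(N)]$, and $\beta=0$ at the right endpoint. Hence $T(M_\emptyset,M_N)\le F_p$ on all of $[0,1]$. Theorem 3.1 gives the reverse inequality.

Finally, suppose $T(P,Q)\ge F_p$. By Theorem A.1(1), a randomized map sends our diagonal to $(P,Q)$. Applying that map to every $M_A$ gives a cube with diagonal $(P,Q)$. The converse is Theorem 3.1. ∎

### B.3 Proof of Theorem 3.3

Each $F_{p_j}$ is convex, continuous and nonincreasing. It is at most $1-\alpha$, by Theorem 3.1 applied to a constant cube. These properties characterize trade-off curves [8, Proposition 2.2].

For each history, Theorem 3.1 bounds call $j$ by $F_{p_j}$, in either order of the runs. Theorem A.1(2) now gives the product bound.

For attainment, pass one variable $a\in\{0,1\}$ to every argument of each function from Theorem 3.2, with independent randomness for the calls. The two transcripts have distributions $P$ and $Q$, whose curve is the product.

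By Theorem A.1(1), every other pair of transcripts, in either order, is a post-processing of $(P,Q)$. The stated $\delta$ equals $\max_S\big(Q(S)-e^\epsilon P(S)\big)$. It is therefore sufficient for every program and necessary for this one. ∎

### B.4 Proof of Theorem 4.1

*Part 1.* The actual costs are $(\epsilon_i,\delta_i)$ with $\delta_i=\kappa(\epsilon_i)d_i$. If some $\delta_i>1$, the conclusion is vacuous. Otherwise, by Theorem 3.1, it suffices to prove

$$\Delta(N)\le\kappa(E)\sum_id_i .$$

Arguments with $\epsilon_i=0$ come first in the numbering. Each contributes $d_i\le\kappa(E)d_i$ to $\Delta(N)$. This settles the case $E=0$.

For the other arguments, $c_i=d_i/\epsilon_i$. Put $E_i=\epsilon_1+\dots+\epsilon_i$, and let $c(s)=c_i$ on $(E_{i-1},E_i]$. The contribution of argument $i$ is

$$\delta_ie^{E_{i-1}}=c_i(e^{E_i}-e^{E_{i-1}}).$$

The function $c$ is nonincreasing and $e^s$ is increasing. By Chebyshev's integral inequality, these contributions total

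$$\int_0^Ec(s)e^s\,ds\ \le\ \frac1E\int_0^Ec(s)\,ds\int_0^Ee^s\,ds\ =\ \kappa(E)\sum_{i:\,\epsilon_i>0}d_i .$$

*Part 2.* The claim at $\epsilon=0$ holds by assumption. Fix $\epsilon>0$, put $d=1/(2\kappa(\epsilon))$, and give $n$ arguments the costs $(\epsilon/n,d/n)$. Then

$$\Delta(N)=\frac dn\cdot\frac{e^\epsilon-1}{e^{\epsilon/n}-1}=\frac{d\,\kappa(\epsilon)}{\kappa(\epsilon/n)}\le\frac12 .$$

Since $\tilde\kappa\ge1$, the cube of Theorem 3.2 has annotations $\langle\epsilon/n,d/n\rangle$ under the reading $\tilde\kappa$. Its output $\top$ forces $\tilde\kappa(\epsilon)d\ge\Delta(N)$. Letting $n\to\infty$ gives $\tilde\kappa(\epsilon)\ge\kappa(\epsilon)$.

*Part 3.* Fix a variable whose cost in the conclusion is finite, and move it by at most 1. If it occurs with cost or sensitivity zero in all relevant premises, the output does not change. Otherwise we argue by cases.

- *Case Return.* Finite cost forces sensitivity zero, so nothing remains to check.
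- *Case application.* The function expression has sensitivity zero in the variable. Each argument is either fixed or moves by at most 1. The rule adds the annotations of the latter arguments, and part 1 applies to them.
- *Case Bind.* Use Theorem A.1(3) and $\kappa(\epsilon_1)\delta_1+\kappa(\epsilon_2)\delta_2\le\kappa(\epsilon_1+\epsilon_2)(\delta_1+\delta_2)$.
- *Case Gauss.* Use Theorem A.1(5) and $\kappa\ge1$.
- *Case Loop.* The initial state is fixed. The rule turns an annotation $\langle\epsilon,\delta\rangle$ for the body into $\langle\epsilon',k\delta+\delta'\rangle$, where $\epsilon'=2\epsilon\sqrt{2k\ln(1/\delta')}$. The side conditions give $\epsilon\le\epsilon'\le1$, and so
$$k\epsilon(e^\epsilon-1)\le2k\epsilon^2=\frac{\epsilon'^2}{4\ln(1/\delta')}\le\frac{\epsilon'}2 .$$
By Theorem A.1(4), the loop is $(\epsilon',k\kappa(\epsilon)\delta+\delta')$-private. The second parameter is at most $\kappa(\epsilon')(k\delta+\delta')$. ∎

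### B.5 Proof of Theorem 4.2

*Part 1.* Total variation distance is the largest value of $1-\alpha-\beta$ over tests. Here $\mu\equiv1$. Add the constraints (1) for a set attaining $d$ and for its complement. This gives $\alpha+\beta\ge e^{-E/2}/\cosh d$.

Conversely, the point $\alpha=\beta=e^{-E/2}/(2\cosh d)$ satisfies every constraint in (1), by the minimality of $d$. So $F_p(\alpha)\le\alpha$ at this point, and Theorem 3.1 supplies a cube attaining the bound.

*Part 2.* We reduce from Partition [15]. Given positive integers $z_i$ with sum $Z$, put $\epsilon_i=z_i/Z$, so that $E=1$.

If the integers can be split evenly, the largest distance is $1-e^{-1/2}$. Otherwise $1/(2Z)\le d\le1/2$. Since $1-1/\cosh d\ge d^2/3$ in this range, the largest distance is then greater by at least $1/(20Z^2)$. A rational $\delta$ strictly inside this gap can be computed in time polynomial in $\log Z$. Every diagonal is $(0,\delta)$-close exactly when the even split exists.

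*Part 3.* Among sets with the same value of $\epsilon(A)$, only the largest $\mu(A)$ matters. Let $V_j(s)$ be this largest value for the first $j$ arguments and sum $s$, with $V_j(s)=-\infty$ if there is no such set. Then $V_0(0)=1$. With $E_j=\epsilon_1+\dots+\epsilon_j$, the identities (4), which hold for all costs, give

$$V_j(s)=\max\big\{V_{j-1}(s)-\delta_je^{E_{j-1}-s},\ \ V_{j-1}(s-\epsilon_j)-\delta_je^{s-\epsilon_j}\big\}.$$

Each of the $n$ stages has at most $1+E/\xi$ values of $s$. ∎

### B.6 Proof of Theorem 5.1

Measure probabilities in units of $\theta$. For probabilities up to $0.1$, each listed guarantee has $L\le U$ and $L<1$. In this range the maps of Lemma A.3 are strictly increasing, and they are

$$g_1(r)=3r+4,\qquad g_2(r)=\min\{3r,\ 2r+2,\ r+12\},\qquad g_3(r)=\min\{3r+4,\ r+24\}.$$

Applying them in each order gives the following values.

| Order of application | 1,2,3 | 1,3,2 | 2,1,3 | 2,3,1 | 3,1,2 | 3,2,1 |
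|---|---|---|---|---|---|---|
| Starting from 1 | 40 | 37 | 37 | 43 | 37 | 52 |
| Starting from 2 | 46 | 46 | 46 | 70 | 46 | 70 |

By Lemma A.3, the largest possible values of $M_N(\tau)$ at levels 1 and 2 are 37 and 46. Each is attained by some cube.

Suppose one cube attained both. The Neyman–Pearson lemma gives nested tests $\tau_1\le\tau_2$ with

$$M_\emptyset(\tau_1)=1,\quad M_N(\tau_1)=37,\qquad M_\emptyset(\tau_2)=2,\quad M_N(\tau_2)=46 .$$

Moving forward from $\emptyset$ gives

$$M_{\{1\}}(\tau_2)\le g_1(2)=10,\qquad M_{\{1,2\}}(\tau_1)\le g_1(g_2(1))=13 .$$

Since $g_2(g_3(7))=37$ and $g_3(22)=46$, strict monotonicity gives

$$M_{\{1\}}(\tau_1)\ge7,\qquad M_{\{1,2\}}(\tau_2)\ge22 .$$

The test $\tau_2-\tau_1$ thus has expectation at most 3 under $M_{\{1\}}$ and at least 9 under $M_{\{1,2\}}$. The guarantee $(\ln2,2\theta)$ for argument 2 allows at most $2\cdot3+2=8$, a contradiction. ∎
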